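# Optimal Unbiased Inference with Many Weak Instruments and Monotonicity in Saturated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many instruments and heterogeneous effects, the jackknife score (LM) test is known to be the best unbiased test among functions of three summary statistics. I show that it is asymptotically uniformly most powerful unbiased among *all* tests. The setting is a saturated design with at least four observations per cell, bounded fourth moments, and many or strong instruments. No invariance, normality or homoskedasticity is imposed. The main result is that this optimality survives when competing tests need only be valid and unbiased under the Imbens–Angrist assumptions, with the ranking of judges unknown. That result assumes finitely many treatment levels, bounded outcomes, comparable caseloads and complier overlap. When the signal per instrument vanishes, it also assumes no outlying judge and an interior null value. In both settings, no valid test is consistent where LM is not, even if it was designed with knowledge of the true distribution.

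## 1 Introduction

Examiner designs, and specifications that interact an instrument with covariates, produce many instruments that are individually weak. Each instrument moves different compliers, so the target is an average of heterogeneous effects. Yap (2024) showed how to test hypotheses about this average, using a jackknife score (LM) statistic and a leave-three-out variance estimator. The resulting confidence sets can be wide: in his prosecution application, the interval is more than twice as long as one that assumes strong identification. A practitioner will want to know whether a better test could recover the loss.

The existing answer is partial. Yap's Proposition 1 shows that, in a normal limit problem, LM is uniformly most powerful unbiased (UMPU) among functions of three quadratic statistics. This class ignores two sources of information. The first is the rest of the data, including judge characteristics, sparsity, heteroskedasticity and the shape of the errors. The second is the causal model. The assumptions that make the estimand a convex average of treatment effects also place all judges on a single curve, and LM makes no use of that.

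In this paper, I show that, under the conditions stated below, neither source can improve an unbiased test. Section 2 uses an example to explain why one might expect otherwise.

Section 3 treats the reduced-form model. Consider a saturated design that satisfies the conditions under which LM is valid (Assumption 1). Along every such sequence of distributions, LM is asymptotically at least as powerful as any unbiased test. A second conclusion does not require unbiasedness: if LM has trivial power, then so does every valid test, and if LM is not consistent, then no valid test is.

Section 4 contains the main result. The same conclusions hold when competitors need only behave well on distributions that satisfy exclusion, random assignment and monotonicity. This requires the further conditions listed in the abstract (Assumption 2), but no smoothness of the marginal treatment effect. It allows fixed or growing caseloads and weak or strong identification. Under the same conditions, the jackknife estimator is efficient among regular estimators when identification is strong.

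The paper relates to three strands of literature. First, there is a literature on optimal tests with weak instruments. Moreira (2009) gives a UMPU test with one instrument. With several instruments, Andrews, Moreira and Stock (2006), Andrews and Stock (2007) and Chioda and Jansson (2009) impose invariance, while Lim, Wang and Zhang (2024) combine jackknife statistics. Mikusheva and Sun (2022) establish a worst-case threshold for consistency. These papers assume constant effects. My bounds allow heterogeneity and apply to each alternative separately.

Second, there is a literature on heterogeneous effects. Kolesár (2013, 2018), Evdokimov and Kolesár (2018), Yap (2024) and Kolesár, Min, Wang and Zhang (2026) develop inference with many instruments. Vestre (2026) and Ding and Yap (2026) treat a fixed number of weak instruments, a case that I exclude. Kitagawa (2015) and Frandsen, Lefgren and Leslie (2023) use the observable implications of monotonicity to test the model. I ask whether those implications sharpen inference on the effect.

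Third, the proofs draw on the theory of lower bounds. Randomly perturbing many nuisance parameters is a standard device (Ingster and Suslina, 2003; Robins et al., 2009). Extending a bound from a cone by analyticity appears in van der Vaart (1998, Theorem 25.20). Identifying a likelihood ratio from its second moment is the idea behind small subgraph conditioning (Janson, 1995). The main new ingredient is a mean-preserving perturbation of the judges that has an adjustable covariance and keeps every realization monotone.

## 2 Challenges in Establishing Optimality

### 2.1 Setting for Simple Example

For each of $K$ judges, we observe an independent bivariate normal vector with mean $(R_{Yk},R_k)$ and identity covariance. The estimand is $\beta=\sum_kR_{Yk}R_k/\sum_kR_k^2$, and the null is $\beta=0$. The LM statistic sums the products of the two coordinates.

Suppose judges fall into two observed groups, with $R_{Yk}=R_k=K^{-1/3}$ in one and $R_{Yk}=R_k=-K^{-1/3}$ in the other. The LM statistic has mean $K^{1/3}$ and standard deviation about $K^{1/2}$, so its power tends to its size.

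### 2.2 Issue with Invariance

With constant effects, the null says that every $R_{Yk}$ is zero. The $t$-statistic that compares outcomes across the two groups is standard normal under this null, and it is of order $K^{1/6}$ at our alternative. Consider the test that rejects when either LM rejects or this statistic exceeds $\log K$. It has the same asymptotic size as LM, is never less powerful, and is consistent here. This is the power enhancement of Fan, Liao and Yao (2015). It shows that LM is not optimal among all tests under constant effects.

Heterogeneity makes this test invalid. Add $\pm K^{-1/3}(1,-1)$ to each judge's mean, with independent random signs. Then $R_{Yk}R_k=0$ for all $k$, so the null holds. The chi-square divergence from the original distribution is $O(K^{-4/3})$ per judge, so no test detects the change. The group comparison concerns a different average of effects.

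### 2.3 Issue with Monotonicity

This perturbation creates judges with equal treatment rates and different mean outcomes, which the Imbens–Angrist model forbids. Indeed, with bounded outcomes that model implies $|R_{Yk}-R_{Yl}|\le C|R_k-R_l|$ for every pair. Independent perturbations of closely spaced judges will typically violate this inequality. Hence a bound in the reduced-form model does not apply to a researcher who maintains the causal assumptions.

## 3 Optimality in the Reduced-Form Model

### 3.1 Setting: Model and Test

Observations $V_i=(Y_i,X_i)$, $i=1,\dots,n$, are independent. I condition on the instruments and covariates, which are discrete. A *stratum* $w$ is a covariate value, and a *cell* $k$ is an instrument value within a stratum. Their sizes are $n_w$ and $n_k$. Observations in cell $k$ have law $P_k$, and $P$ is the joint law. There are $N$ cells, and the number of instruments $K$ is $N$ minus the number of strata. All of these objects, and the null value $\beta_0$, may change with $n$. The letters $c$ and $C$ denote positive constants that do not.

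Let $e_i=Y_i-\beta_0X_i$. In cell $k$, the vector $(e_i,X_i)$ has mean $(R_{ek},R_k)$, error $(\nu_i,\eta_i)$ and covariance $\Omega_k$. The UJIVE weights of Kolesár (2013) are $G_{ii}=0$ and
$$G_{ij}=\frac{1\{k(i)=k(j)\}}{n_{k(i)}-1}-\frac{1\{w(i)=w(j)\}}{n_{w(i)}-1},\qquad i\ne j.$$
Define
$$T=\sum_{i,j}G_{ij}e_iX_j,\qquad T_{FS}=\sum_{i,j}G_{ij}X_iX_j,$$
and let $\theta=E[T]$, $\sigma^2=\operatorname{Var}(T)$ and $D=E[T_{FS}]$. The estimand $\beta$ satisfies $\theta=(\beta-\beta_0)D$, so the null is $H_0:\theta=0$.

With $\bar R_w$ the average of $E[X_i]$ in stratum $w$, write
$$\tilde R_k=\sum_jG_{ij}R_{k(j)}=\frac{n_w}{n_w-1}(R_k-\bar R_w)\qquad(i\in k),$$
and define $\tilde R_{ek}$ likewise. Then
$$T-\theta=\sum_i(\tilde R_{k(i)}\nu_i+\tilde R_{ek(i)}\eta_i)+\sum_{i<j}G_{ij}(\nu_i\eta_j+\eta_i\nu_j).\tag{1}$$

**Assumption 1.**

(a) Every cell has at least four observations, and every stratum has at least two cells.

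(b) The eigenvalues of $\Omega_k$ are at least $c$, and $E[\nu_i^4+\eta_i^4]\le C$.

(c) $\sigma\to\infty$ and $\max_k(|\tilde R_k|+|\tilde R_{ek}|)=o(\sigma)$.

Let $G_k=1/(n_k-1)-1/(n_w-1)$ be the within-cell weight. Direct calculation gives $\|G\|_{op}\le2$, $\sum_jG_{ij}^2=G_{k(i)}$, and $N/2\le K\le\sum_kn_kG_k\le2K$. Hence
$$\sigma^2\asymp K+\sum_kn_k(\tilde R_k^2+\tilde R_{ek}^2).\tag{2}$$
In particular, $\sigma\to\infty$ when the instruments are either many or strong.

Fix $\alpha\in(0,1)$ and let $q=\Phi^{-1}(1-\alpha/2)$. The LM test $\phi^{LM}$ rejects when $T^2>q^2\hat V$, where $\hat V$ is the leave-three-out estimator of Yap (2024, Section 3.2). I use only two of its properties. It is invariant to permutations within cells, and it is unbiased for $\sigma^2$ whatever the cell laws. Unbiasedness is shown in the proof of Yap's Theorem 2, by a calculation that does not use the null.

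A sequence of tests $\phi$ is *valid* in a model if $\limsup E[\phi]\le\alpha$ along every sequence or subsequence of laws in that model that satisfies Assumption 1 and has $\theta=0$. It is *unbiased* if, in addition, $\liminf E[\phi]\ge\alpha$ along every such sequence with $\theta\ne0$. The *reduced-form model* places no restriction on the cell laws.

**Proposition 1.** *Under Assumption 1, $(T-\theta)/\sigma\xrightarrow{d}N(0,1)$ and $\hat V/\sigma^2\xrightarrow{p}1$. Hence $E[\phi^{LM}]=\Psi(\theta/\sigma)+o(1)$, where $\Psi(\Delta)=\Phi(\Delta-q)+\Phi(-\Delta-q)$. In particular, LM is valid and unbiased in the reduced-form model and in every submodel.*

This is essentially known (Yap, 2024; Kolesár et al., 2026). I include a proof because I need it under alternatives and under exactly these conditions.

### 3.2 Optimality Result

**Theorem 1.** *Let $P$ be any sequence of laws that satisfies Assumption 1.*

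*(a) If $\phi$ is unbiased in the reduced-form model, then $\limsup\,(E_P[\phi]-E_P[\phi^{LM}])\le0$.*

*(b) Suppose $\phi$ is only valid in that model. If $\theta/\sigma\to0$, then $\limsup E_P[\phi]\le\alpha$. If $\theta/\sigma=O(1)$, then $\limsup E_P[\phi]<1$.*

The test $\phi$ may be chosen with $P$ in hand, so the theorem covers tests built on the true first stage, the true variances or the true error densities. The alternative may also have constant effects. What matters is that the test must remain valid when effects are heterogeneous.

**Remark 1.** A valid test that is asymptotically at least as powerful as LM everywhere is unbiased. By part (a), it cannot be strictly better anywhere. Power enhancement is therefore impossible.

## 4 Optimality under Monotonicity

### 4.1 Setting: The Causal Model

Let $X\in\{0,\dots,\bar x\}$, with $\bar x$ fixed. The *causal model* is that of Imbens and Angrist (1994) and Angrist and Imbens (1995), imposed within each stratum. There are potential outcomes $Y(x)$ and potential treatments $X(k)$ such that $P_k$ is the law of $(Y(X(k)),X(k))$. For any two cells in a stratum, either $X(k)\le X(l)$ almost surely or the reverse holds. The ranking of the cells is unknown and may differ across strata.

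An *upper set* is a set of the form $\{X>x\}\cup\{X=x,\,Y\in B\}$, with $B$ Borel. A signed measure $v$ of total mass zero is *increasing* if $v(U)\ge0$ for every upper set $U$. A family of laws is a *chain* if, for every pair, one of the two differences is increasing.

**Lemma 1.** *$P$ belongs to the causal model if and only if the cell laws in each stratum form a chain.*

For binary $X$, these are the inequalities tested by Kitagawa (2015). To measure their slack, fix a reference law $F_w$ for the stratum, and define the size and the *margin* of $v$ by
$$|v|=\Big\|\frac{dv}{dF_w}\Big\|_\infty,\qquad \iota(v)=\inf_U\frac{v(U)}{\min\{F_w(U),1-F_w(U)\}}.$$
The infimum is over upper sets with $0<F_w(U)<1$.

**Assumption 2.**

(a) $Y$ and $\beta_0$ are bounded, and $n_k\le Cn_l$ for cells in the same stratum.

(b) Each stratum has a law $F_w$ with $c\le dP_k/dF_w\le C$. For any two of its cells with $R_k\le R_l$,
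$$|P_l-P_k|\le C(R_l-R_k),\qquad \iota(P_l-P_k)\ge c(R_l-R_k).$$

(c) Along any subsequence with $D/K\to0$, two conditions hold. First, $\max_kn_k\tilde R_k^2\to0$. Second, each stratum has increasing measures $v^+$ and $v^-$ with $|v^\pm|\le C$ and $\pm\int e\,dv^\pm\ge c$.

Part (b) is an overlap condition, and it places $P$ in the causal model. For example, take the latent index model with binary treatment and treatment rates in $[c,1-c]$. Then (b) holds if the law of each potential outcome given the latent index has a density between $c$ and $C$ with respect to a fixed law. No continuity in the index is needed.

Part (c) applies only when the signal per instrument vanishes. Its first condition excludes outlying judges, and holds whenever $\max_kn_k\tilde R_k^2\le CD/K$. Its second says that $\beta_0$ lies strictly between the effects of two conceivable complier groups. For binary $Y$ and $X$, with all four probabilities bounded below, it holds for any fixed $\beta_0\in(-1,1)$.

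### 4.2 Optimality Result

**Theorem 2.** *Let $P$ be any sequence of laws that satisfies Assumptions 1 and 2.*

*(a) If $\phi$ is unbiased in the causal model, then $\limsup\,(E_P[\phi]-E_P[\phi^{LM}])\le0$.*

*(b) Suppose $\phi$ is only valid in the causal model. If $\theta/\sigma\to0$, then $\limsup E_P[\phi]\le\alpha$. If $\theta/\sigma=O(1)$, then $\limsup E_P[\phi]<1$.*

The proof moves each judge at random, without changing the judge's expected distribution, while keeping all judges on one curve. When all judges are nearly identical, a few of them can jump beyond the ends of the curve.

Otherwise, room must be made inside the curve. I cut it into short windows and let each judge jump, with small probability, to a nearby grid point. Preserving the mean forces the judges who do not jump to move inward, which opens a gap around each grid point. Inside these gaps the curve can bend in new directions, and the bends generate the quadratic part of the LM statistic as a score.

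**Remark 2.** Both proofs use validity and unbiasedness only at laws $P'$ with $\max_k\|dP'_k/dP_k-1\|_\infty\to0$. The conclusions therefore stand if the support of the data is known, or if every cell density is known to within one percent.

The construction also gives a bound for estimation. Take $\beta_0=\beta$, and let primes denote quantities computed under $P'$ at this same $\beta_0$. Call $\hat\beta$ *regular* if $D(\hat\beta-\beta')/\sigma$ has the same limit law along every sequence $P'$ in the causal model that satisfies Assumption 1 and has $\theta'=O(\sigma)$, $\sigma'/\sigma\to1$ and $D'/D\to1$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold at $\beta_0=\beta$, and $\sigma/D\to0$. The limit law of any regular estimator is the convolution of $N(0,1)$ with some distribution. UJIVE is regular, with limit $N(0,1)$.*

## 5 Conclusion

In saturated designs, and under the stated assumptions, the jackknife score test has all the asymptotic power available to an unbiased test. Learning the first stage or imposing monotonicity adds nothing. A shorter interval must come from another estimand, additional data, stronger assumptions, or a test that gives up power in some direction.

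The results do not cover unsaturated designs or a known ranking of the instruments. I have not determined whether the balance, overlap and outlier conditions in Assumption 2 are necessary.

## Appendix A: Lemmas on Random Perturbations

Assumption 1 holds throughout. Let $\mathcal H=\bigoplus_iL_0^2(P_{k(i)})$, where $L^2_0$ denotes square-integrable functions with mean zero. Its inner product is $\langle g,g'\rangle=\sum_i\langle g_i,g_i'\rangle$. A *perturbation* is an element $g$ such that $g_i=g_{k(i)}$ depends only on the cell and $\|g\|_\infty<1$. The law $P_g$ has cell laws $(1+g_k)P_k$.

I consider statistics
$$S=\sum_im_i(V_i)+\sum_{i<j}A_{ij}(V_i,V_j).$$
Here $m\in\mathcal H$, and the kernels $A_{ij}(x,y)=A_{ji}(y,x)$ have finite rank and mean zero in each argument. Viewing $A$ as an operator on $\mathcal H$ with zero diagonal blocks,
$$\operatorname{Var}(S)=\|m\|^2+\tfrac12\|A\|_{HS}^2,\qquad E_g[S]=\langle m,g\rangle+\tfrac12\langle g,Ag\rangle.$$
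Call $S$ *diffuse* if $\|m\|=O(1)$, $\sum_i\|m_i\|_4^4\to0$, and
$$\|A_{ij}\|_4\le\frac C\sigma\Big(\frac{1\{k(i)=k(j)\}}{n_{k(i)}}+\frac{1\{w(i)=w(j)\}}{n_{w(i)}}\Big).\tag{3}$$
Summing along rows and using $N\le C\sigma^2$, (3) implies
$$\|A\|_{op}\le C/\sigma,\qquad\|A\|_{HS}\le C,\qquad\sum_i\Big(\sum_j\|A_{ij}\|_4^2\Big)^2\to0.\tag{4}$$
By (1) and (2), $Z=(T-\theta)/\sigma$ is diffuse. I denote its components by $(\ell,A^Z)$. The statistic $(T_{FS}-D)/\sigma$ is also diffuse.

**Lemma 2.** *A fixed number of diffuse statistics whose covariance matrix converges to $\Gamma$ converge jointly to $N(0,\Gamma)$.*

*Proof.* Linear combinations are diffuse, so it suffices to treat one statistic. I use Lindeberg's replacement method. Expand $m_i$ and the kernels in a finite orthonormal system for each $i$. Then $S$ is a multilinear polynomial in independent, centered vectors with identity covariance. Replace these vectors by standard normal vectors, one at a time.

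At step $i$, let $U_i$ be the part of the polynomial that involves the $i$th vector. Its first two conditional moments do not change. The expectation of a test function with bounded third derivative therefore changes by at most a constant times the sum of $E|U_i|^3$ before and after the step.

Making one argument normal multiplies the fourth moment of $m_i$ or $A_{ij}$ by at most three. Given the $i$th vector, the kernel terms in $U_i$ are independent and centered. Hence
$$E[U_i^4]\le C\|m_i\|_4^4+C\Big(\sum_j\|A_{ij}\|_4^2\Big)^2.$$
Thus $\sum_iE[U_i^4]\to0$, while $\sum_iE[U_i^2]\le2\operatorname{Var}(S)$. By Cauchy–Schwarz, $\sum_iE|U_i|^3\to0$.

Diagonalizing $A$, which has trace zero, writes the normal version as $\sum_t\{c_t\xi_t+\lambda_t(\xi_t^2-1)/2\}$ with independent standard normal $\xi_t$. The variance is bounded and $\max_t|\lambda_t|\to0$, so all cumulants of order three or more tend to zero. ∎

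**Lemma 3.** *If $\|g\|_\infty\le\epsilon<1$, there is a coupling of $V\sim P$ and $V^g\sim P_g$ such that*
$$E\big(S(V^g)-E_g[S]-S(V)\big)^2\le C\big(\epsilon\operatorname{Var}(S)+\|Ag\|^2\big).$$

*Proof.* Independently over $i$, set $V_i^g=V_i$ with probability $1-\epsilon$. Otherwise, draw $V_i^g$ from $(1+g_i/\epsilon)P_{k(i)}$, whose density is at most 2. Take the Hoeffding decomposition of $S(V^g)-S(V)$ in the independent pairs $(V_i,V_i^g)$.

The $i$th first-order term is the centered version of $m_i(V_i^g)-m_i(V_i)+(Ag)_i(V_i^g)$. Its variance is at most $C\epsilon\|m_i\|^2+C\|(Ag)_i\|^2$. The $(i,j)$ term is a projection of $A_{ij}(V_i^g,V_j^g)-A_{ij}(V_i,V_j)$, whose second moment is at most $C\epsilon\|A_{ij}\|_2^2$. Summing these bounds gives the result. ∎

The next lemma concerns a random perturbation $g=m+f+\zeta$, whose law I call the prior. The part $m$ is nonrandom, with $\|m\|=O(1)$ and $\|m\|_\infty\to0$. The parts $f$ and $\zeta$ are independent, have mean zero and take finitely many values. The part $f$ is independent across strata, and $\zeta$ is independent across cells. For some $\epsilon\to0$ and every cell $k$ in stratum $w$, they satisfy
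$$E\|f_k\|_4^2\le\frac C{\sigma n_w},\qquad E\|\zeta_k\|_4^2\le\frac C{\sigma n_k},\qquad n_w\|f_k\|_\infty^2+n_k\|\zeta_k\|_\infty^2\le\epsilon^2.\tag{5}$$
Let $H=H^f+H^\zeta$ be the covariance operator of $y=f+\zeta$. The kernels of $H^f$ and $H^\zeta$ obey (3), including when $i=j$, so they obey (4). Also, $E\|y\|^2\le CN/\sigma\le C\sigma$. The *score* of the prior is the diffuse statistic
$$S=\sum_im_i(V_i)+\sum_{i<j}H_{ij}(V_i,V_j).$$

**Lemma 4.** *(a) Let $S'$ be diffuse with components $(m',A')$. Then $\|A'g\|\xrightarrow{p}0$. The prior mean of $E_g[S']$ is $\operatorname{Cov}(S',S)+\frac12\langle m,A'm\rangle$, whose second term is $o(1)$. Its prior variance is at most $C(\|m'\|^2+o(1))/\sigma$.*

*(b) Let $L$ be the density, with respect to $P$, of the prior mixture of the $P_g$. Then $E[L^2]=O(1)$ and $L=\exp\{S-\operatorname{Var}(S)/2\}+o_P(1)$.*

*Proof.* (a) We have $E\|A'g\|^2\le C\sigma^{-2}E\|g\|^2\to0$. The mean follows from the formula for $E_g[S']$.

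For the variance, write $y=\sum_ty^t$ as the sum of the independent stratum pieces of $f$ and cell pieces of $\zeta$. Each has norm at most $\epsilon$. There are three terms to bound:

- The linear term $\langle m'+A'm,y\rangle$ has variance at most $\|H\|_{op}\|m'+A'm\|^2$.
- The sum $\sum_{t\ne t'}\langle y^t,A'y^{t'}\rangle$ has variance at most $2\|A'\|_{op}^2\|H\|_{HS}^2\le C/\sigma^2$.
- The sum $\sum_t\langle y^t,A'y^t\rangle$ has variance at most $\|A'\|_{op}^2\epsilon^2E\|y\|^2\le C\epsilon^2/\sigma$.

(b) Pass to a subsequence along which $\|m\|$, $\|H\|_{HS}$ and $\sum_i\|H_{ii}\|_{HS}^2$ converge, and let $s^2=\lim\operatorname{Var}(S)$. Let $g'$ be an independent copy of $g$, and put $W=\sum_i\langle g_i,g_i'\rangle^2$. Since $\log(1+x)\le x-x^2/2+x^3/3$,
$$E[L^2]=E\prod_i(1+\langle g_i,g_i'\rangle)\le E\exp\{\langle g,g'\rangle-(\tfrac12-o(1))W\}.\tag{6}$$

*The inner product.* Suppose independent variables each lie within $O(\epsilon)$ of their means. By Taylor expansion, the log of the expected exponential of their sum is at most the mean of the sum plus $\frac12+O(\epsilon)$ times its variance. I use this fact twice.

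Fix $p>1$, put $x=m+f$ and $x'=m+f'$, and condition on $(f,f')$. Then $\langle g,g'\rangle-\langle x,x'\rangle$ is a sum over cells of independent centered terms of size $O(\epsilon)$. Therefore
$$\log E[e^{p\langle g,g'\rangle}\mid f,f']\le p\langle x,x'\rangle+\tfrac{p^2}2(1+C\epsilon)\big(\|H^\zeta\|_{HS}^2+\langle x,H^\zeta x\rangle+\langle x',H^\zeta x'\rangle\big).$$
The right side is a sum over strata of independent terms within $O(\epsilon)$ of their means. Its mean is
$$p\|m\|^2+\tfrac{p^2}2\big(\|H^\zeta\|_{HS}^2+2\langle H^\zeta,H^f\rangle_{HS}\big)+o(1).$$
Its variance is $p^2\|H^f\|_{HS}^2+o(1)$, with the leading term coming from $\langle f,f'\rangle$. Indeed, the terms linear in $f$ or $f'$ have variance $O(1/\sigma)$, and $\langle f,H^\zeta f\rangle$ has variance $O(\epsilon^2/\sigma)$. A second use of the fact gives
$$\log E[e^{p\langle g,g'\rangle}]\le p\|m\|^2+\tfrac{p^2}2\|H\|_{HS}^2+o(1).\tag{7}$$

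*The diagonal term.* Deleting $m$ changes $\sqrt W$ by at most $\|m\|(\|g'\|_\infty+\|y\|_\infty)\to0$. What remains is $\sum_kn_k\langle y_k,y_k'\rangle^2$, which has mean $\sum_i\|H_{ii}\|_{HS}^2=O(1)$. Given $(f,f')$, its terms are independent, nonnegative and $O(\epsilon^4)$, so its expected conditional variance tends to zero. Its conditional mean is a constant plus a sum over strata of independent, nonnegative terms of size $O(\epsilon^4)$. The variance of that mean also tends to zero. Thus $W=\sum_i\|H_{ii}\|_{HS}^2+o_p(1)$.

Apply Hölder's inequality in (6), use (7), and let $p\downarrow1$. This gives $\limsup E[L^2]\le e^{s^2}$.

*Identifying $L$.* By Lemma 2, $S\xrightarrow{d}N(0,s^2)$ under $P$. By Lemma 3 and part (a), $S\xrightarrow{d}N(s^2,s^2)$ under the mixture. Put $u(x)=e^{x-s^2/2}$ and $u_M=\min(u,M)$, and let $\xi\sim N(0,s^2)$. Then
$$\limsup E(L-u_M(S))^2\le e^{s^2}-2E[u(\xi)u_M(\xi)]+E[u_M(\xi)^2]=E(u(\xi)-u_M(\xi))^2.$$
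The right side tends to zero as $M\to\infty$, and $S$ is tight. ∎

## Appendix B: Main Proofs

### Proof of Proposition 1

Normality follows from Lemma 2. For the variance, let $J$ be the $2\times2$ matrix that swaps coordinates, and index the means $\mu_i=(R_{ek(i)},R_{k(i)})'$ and covariances $\Omega_i$ by observation. With $b_i=J\sum_jG_{ij}\mu_j$,
$$\sigma^2=\sum_ib_i'\Omega_ib_i+\tfrac12\sum_{i,j}G_{ij}^2\operatorname{tr}(J\Omega_jJ\Omega_i).$$
Split each cell into four parts, each of size at least $n_k/7$. Let $\hat b_i^{1}$ and $\hat b_i^{2}$ use the sample means of parts 1 and 2. Let $\hat\Omega^{12}$ and $\hat\Omega^{34}$ be the unbiased sample covariances from parts $1\cup2$ and $3\cup4$. Then
$$\tilde V=\sum_i(\hat b_i^{1})'\hat\Omega_i^{34}\hat b_i^{2}+\tfrac12\sum_{i,j}G_{ij}^2\operatorname{tr}(J\hat\Omega_j^{12}J\hat\Omega_i^{34})$$
is unbiased for $\sigma^2$.

The stacked sample means have covariance at most $CI$. For fixed matrices $M_i$, we have $\operatorname{Var}\sum_i\operatorname{tr}(M_i\hat\Omega_i)\le C\sum_i\|M_i\|^2$. Put $d_i=\|b_i\|^2+G_{k(i)}$, so that $E\|\hat b_i\|^2\le Cd_i$ and $\sum_id_i^2=o(\sigma^4)$.

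Given parts 1 and 2, the expected conditional variance of $\tilde V$ is therefore at most $C\sum_id_i^2$. The conditional mean of the second sum also has variance at most $C\sum_id_i^2$. The conditional mean of the first sum is a bilinear form in two independent mean vectors, with matrix $M=(G\otimes J)\operatorname{diag}(\Omega_i)(G\otimes J)$. Its variance is at most $C(\|M\mu\|^2+\|M\|_{HS}^2)\le C\sigma^2$. Hence $\operatorname{Var}(\tilde V)=o(\sigma^4)$.

Averaging $\tilde V$ over within-cell permutations preserves its mean and does not raise its variance. A statistic that is symmetric within cells, and has mean zero for all finitely supported cell laws, is identically zero (Halmos, 1946). So the average equals $\hat V$. ∎

### Proof of Theorem 1

I pass to subsequences freely, and assume $\theta/\sigma\to\Delta$ and $\|\ell\|\to\lambda$. If $\Delta$ is infinite, the power of LM tends to one and there is nothing to prove. Let $\Delta$ be finite.

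**Step 1: priors.** Truncate $\nu$ and $\eta$ at a level $t_n$ and recenter them within each cell, to obtain $\bar\nu_k$ and $\bar\eta_k$. Let $t_n\to\infty$ so slowly that $t_n^2/\sigma\to0$ and $t_n\max_k(|\tilde R_k|+|\tilde R_{ek}|)/\sigma\to0$. The truncation error tends to zero in $L^2$, uniformly over cells. Fix $b>0$ and set
$$h_k^{1,2}=\bar\eta_k\pm\bar\nu_k,\qquad h_k^{3,4}=\bar\eta_k\pm b\bar\nu_k,\qquad h_k^{5,6}=(1,\pm1)\Omega_k^{-1}(\bar\nu_k,\bar\eta_k)'.$$
For $a=(a_0,\dots,a_6)\in\mathcal O=\mathbb R\times(0,\infty)^6$ and independent random signs $\xi_{w1},\xi_{w2}$, define
$$m_k=\frac{a_0}\sigma(\tilde R_k\bar\nu_k+\tilde R_{ek}\bar\eta_k),\qquad f_k=\sum_{r=1}^2\xi_{wr}\sqrt{\frac{a_r}{\sigma(n_w-1)}}\,h_k^r.\tag{8}$$
Each cell independently draws a type $r$ uniformly from $\{3,\dots,6\}$ and a random sign, and sets $\zeta_k=\pm2\sqrt{a_r/(\sigma(n_k-1))}\,h_k^r$. Then
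$$E[\zeta_k\otimes\zeta_k]=\sum_{r=3}^6\frac{a_r\,h_k^r\otimes h_k^r}{\sigma(n_k-1)}.\tag{9}$$

Condition (5) holds, and the score is linear in $a$. Write it as $a'S$, where $S=(S_0,\dots,S_6)'$ is a vector of diffuse statistics. Comparing kernels with (1) gives
$$Z=S_0-\frac{S_1-S_2}2+\frac{S_3-S_4}{2b}+o_{L^2}(1)=:\gamma'S+o_{L^2}(1).\tag{10}$$
Let $\operatorname{Var}(S)\to\Gamma$, so that $\gamma'\Gamma\gamma=1$. Write $\theta(g)=E_g[T]$. By Lemma 4(a),
$$\theta(g)/\sigma\xrightarrow{p}\Delta+\gamma'\Gamma a.\tag{11}$$

**Step 2: reaching the null exactly.** Let $\mathcal O_0=\{a\in\mathcal O:\gamma'\Gamma a=-\Delta\}$. I show that $\mathcal O_0$ is nonempty. I also show that, for $a\in\mathcal O_0$ (possibly changed by $o(1)$), there is with probability tending to one a perturbation $g^*$ such that
$$\theta(g^*)=0,\qquad\|g^*-g\|=o_p(1).\tag{12}$$

*Case $\lambda>0$.* Here $\operatorname{Cov}(Z,S_0)\to\lambda^2$ and $a_0$ is unrestricted, so $\mathcal O_0$ is nonempty. Let $m^0$ be $m$ at $a_0=1$. The map $x\mapsto\theta(g+xm^0)/\sigma$ is a quadratic polynomial. By (11), it converges in probability to $\lambda^2x$ at each $x$, so its coefficients converge. It therefore has a root $x=o_p(1)$, which gives (12).

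*Case $\lambda=0$.* Now $\sigma^2\asymp K$. For $r=5,6$,
$$\operatorname{Cov}(Z,S_r)=\sigma^{-2}\sum_kn_kG_k\,E[h_k^r\nu]\,E[h_k^r\eta].\tag{13}$$
These covariances have limits $\kappa_5>0>\kappa_6$. Raising $a_5$ or $a_6$ shows that $\mathcal O_0$ is nonempty.

The prior mean of $\theta(g)/\sigma$ is affine in $a_5$, with slope tending to $\kappa_5$. A nonrandom $o(1)$ change in $a_5$ makes this mean exactly zero. Since $\|\ell\|\to0$, the variance bound in Lemma 4(a) then gives $\theta(g)/\sigma=o_p(\sigma^{-1/2})$.

Let $\zeta^*$ be the part of $\zeta$ on cells that drew type 5. The prior $g+x\zeta^*$ has $(1+x)^2a_5$ in place of $a_5$. Hence the quadratic $\theta(g+x\zeta^*)/\sigma$ converges in probability to $(2x+x^2)a_5\kappa_5$. Its constant term is $o_p(\sigma^{-1/2})$, so it has a root of that order. As $\|\zeta^*\|=O_p(\sigma^{1/2})$, (12) follows.

In both cases, the squared Hellinger distance between $P_g$ and $P_{g^*}$ is at most $C\|g-g^*\|^2$. Their total variation distance is therefore $o_p(1)$.

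**Step 3: the limit problem.** For some $\epsilon_n\to0$, the perturbations $g$ and $g^*$ lie, with probability tending to one, in the set
$$\{g:\|g\|_\infty\le\epsilon_n,\ \|A^Zg\|\le\epsilon_n\}.$$
Along any sequence from these sets, the cell means move by $o(1)$ and the moment bounds persist. By Lemma 3, the variance of $T$ changes by a factor $1+o(1)$. Such a sequence satisfies Assumption 1, so validity and unbiasedness hold uniformly over the members of these sets that belong to the model.

Let $(\phi,S)\xrightarrow{d}(\phi_\infty,S_\infty)$ under $P$, where $S_\infty\sim N(0,\Gamma)$. By Lemma 4(b), the rejection probability under the mixture converges to
$$\Pi(a)=E\big[\phi_\infty\exp(a'S_\infty-a'\Gamma a/2)\big].$$
This formula defines a real analytic function of $a$ on the whole space, and $\Pi(0)=\lim E_P[\phi]$. If $\phi$ is valid, Step 2 gives $\Pi\le\alpha$ on $\mathcal O_0$.

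For part (a), unbiasedness and (11) give $\Pi\ge\alpha$ on $\mathcal O\setminus\mathcal O_0$, and hence on $\mathcal O$ by continuity. Thus $\Pi=\alpha$ and $\nabla\Pi=0$ on $\mathcal O_0$. This is a nonempty, relatively open subset of the hyperplane $\gamma'\Gamma a=-\Delta$. By analyticity, both identities hold on the whole hyperplane, and in particular at $a=-\Delta\gamma$.

Put $Z_\infty=\gamma'S_\infty$. The function $t\mapsto\Pi(t\gamma)$ is the power of the test $E[\phi_\infty\mid Z_\infty]$ in the model $Z_\infty\sim N(t,1)$. It has value $\alpha$ and slope zero at $t=-\Delta$. Among tests that satisfy these two constraints, rejecting when $|Z_\infty+\Delta|>q$ maximizes power at every $t$ (Lehmann and Romano, 2005, Section 4.2). Hence $\Pi(0)\le\Psi(\Delta)$, which is the limiting power of LM.

For part (b), $\Pi(a)\le\alpha$ at some $a$, so $\phi_\infty$ is not almost surely one and $\Pi(0)<1$. Now let $\Delta=0$. If $\lambda=0$, then $\mathcal O_0$ is a cone, and continuity gives $\Pi(0)\le\alpha$. If $\lambda>0$, apply the first case of Step 2 at $g=0$. This gives a null law $P_{xm^0}$ within $o(1)$ of $P$ in total variation, so again $\Pi(0)\le\alpha$. ∎

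### Proof of Lemma 1

Write $(y,x)\preceq(y',x')$ if the points are equal or $x<x'$. This is a closed partial order on $\mathbb R\times\{0,\dots,\bar x\}$, and its Borel upper sets are those of Section 4.1. If $X(k)\le X(l)$, the corresponding observations are ordered, so $P_l-P_k$ is increasing.

For the converse, I use Strassen's theorem. It states that, on a Polish space with a closed partial order, two laws that are ordered on upper sets admit an ordered coupling (Kamae, Krengel and O'Brien, 1977, Theorem 1). Gluing the couplings of consecutive laws in the chain gives an ordered random path. Let $X(k)$ be its treatment coordinate at cell $k$. The outcome is constant while the path stays at level $x$, so call that value $Y(x)$. Define $Y(x)$ arbitrarily at unvisited levels. ∎

### Proof of Theorem 2

I keep (8), with no truncation since the data are bounded, and replace $\zeta$. Steps 2 and 3 above then apply once three things are checked:

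1. Condition (5) holds, the score is linear in $a$ on an open set, and (10) holds.
2. When $\lambda=0$, the two covariances in (13) have limits of opposite sign.
3. The laws $P_g$ and $P_{g^*}$ form chains in every stratum.

Fix a stratum, and let $\bar n$ be its largest cell size. All bounds below are uniform over strata.

**Preliminaries.** The margin is superadditive and positively homogeneous, and $\iota(v)\ge-|v|$. A measure with nonnegative margin is increasing.

Let $Q$ be a law with $c\le dQ/dF_w\le C$, and let $\nu_Q,\eta_Q$ be $e,X$ centered under $Q$. An upper set $U$ collects the largest values of $X$. Therefore $\int_U\eta_Q\,dQ$ is a concave function of $Q(U)$ that vanishes at 0 and 1. Its maximum is $E_Q|\eta_Q|/2$, which is bounded below because $X$ is bounded and has variance bounded below. It follows that $\iota(\eta_QQ)\ge c$. Choose $b$ small enough that
$$v_Q^3=(\eta_Q+b\nu_Q)Q,\qquad v_Q^4=(\eta_Q-b\nu_Q)Q$$
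also have margins bounded below.

When Assumption 2(c) applies, add a small multiple of $\eta_{F_w}F_w$ to $v^+$ and $v^-$. This gives $v^5$ and $v^6$, with margins bounded below, $\int X\,dv^r\ge c$, and $\int e\,dv^5\ge c$, $\int e\,dv^6\le-c$. Finally, fix $\Lambda\ge1$ so large that $\iota(\Lambda v-v')\ge1$ for any two of these directions.

Put $\tau_k=(m_k+f_k)P_k$. By Assumption 2(a) and (b), the means, centered errors and densities that enter $\tau_k$ are bounded and Lipschitz in $R_k$. Their coefficients in (8) are $O(\sigma^{-1/2})$. So, uniformly over bounded $a$,
$$|\tau_l-\tau_k|\le o(1)\,|R_l-R_k|.\tag{14}$$
In particular, the laws $P_k+\tau_k$ form a chain. This covers the null law $P_{xm^0}$ used for part (b).

**Case $\lambda=0$: jumps beyond the ends.** Here $\sigma^2\asymp K$ and $D\le C\sigma^2\|\ell\|^2$, so $D/K\to0$ and Assumption 2(c) applies. Thus $\bar n\max_{k,l}(R_k-R_l)^2\to0$. Let $\rho=\epsilon/\sqrt{\bar n}$, where $\epsilon\to0$ so slowly that $\max_{k,l}|R_k-R_l|=o(\rho)$ and $\sigma\epsilon^2\to\infty$.

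Evaluate $v^3$ and $v^4$ at one fixed cell law of the stratum. Independently over cells, let $\zeta_kP_k$ equal $\pm\rho\Lambda^rv^r$, with a random sign, with probability
$$\frac{a_r}{\sigma(n_k-1)\rho^2\Lambda^{2r}}=o(1),\qquad r=3,\dots,6,$$
and let it equal zero otherwise. Then (5) and (9) hold with $h_k^r=dv^r/dP_k$. Since $h_k^{3,4}=\eta\pm b\nu+o(1)$ uniformly, (10) holds. The choice of $v^5$ and $v^6$ gives $\kappa_5>0>\kappa_6$ in (13).

Two cells with the same jump are ordered, by (14). Any two distinct values among the nine possible jumps differ, in one direction, by a margin of at least $c\rho$. The rest of the difference between two cell laws has size $o(\rho)$, so cells with different jumps are ordered too. These statements remain true when the type 5 jumps are multiplied by $1+o(1)$. Hence both $P_g$ and $P_{g^*}$ are in the causal model.

**Case $\lambda>0$: making room inside the curve.** Interpolate the points $(R_k,P_k)$ linearly. Beyond each end law $Q$, extend linearly with derivative $\eta_QQ$. This gives a curve $P(u)$ such that, for $u<u'$,
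$$|P(u')-P(u)|\le C_1(u'-u),\qquad\iota(P(u')-P(u))\ge c_1(u'-u).$$
Let $\rho=(\sigma\bar n)^{-1/2}$ and $B_j=P(j\rho)$. Cells will move only to grid points within $2\rho$ of their own $R_k$. For large $n$, these points are laws with densities bounded above and below.

*Shrinking the windows.* Put $\kappa=c_1/(6C_1)$. For $u=(j+x)\rho$ with $0\le x<1$, define
$$B(u)=(1-x)B_{j-1}+xB_{j+2},\qquad M(u)=(1+\kappa)P(u)-\kappa B(u).$$
For $u<u'$ in the same window,
$$\iota(M(u')-M(u))\ge(c_1-3\kappa C_1)(u'-u)>0.$$
The $j$th piece of $M$ begins at $B_j+\kappa(B_j-B_{j-1})$ and ends at $B_{j+1}-\kappa(B_{j+2}-B_{j+1})$. Each grid point is therefore separated from the two adjacent pieces by a margin of at least $\kappa c_1\rho$.

*Filling the gaps.* Around $B_j$, place five *anchors*:
$$B_j,\qquad B_j\pm\delta\rho\,v^3_{B_j},\qquad B_j\pm\delta\rho\Lambda\,v^4_{B_j}.$$
Take the constant $\delta>0$ small enough that every offset has size at most $\kappa c_1\rho/2$. Call each anchor, and each piece of $M$, a *block*. The blocks are totally ordered. By superadditivity, there is $c_2>0$ such that every point of a later block exceeds every point of an earlier block by a margin of at least $c_2\rho$.

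*Moving the cells.* Let $\pi=\kappa/(1+\kappa)$. Independently for each cell, with $R_k=(j+x)\rho$, draw a law $Q_k$ as follows:

- With probability $1-\pi$, take $M(R_k)$.
- With probability $\pi$, select the grid point $B_{j-1}$ or $B_{j+2}$, with probabilities $1-x$ and $x$. Then, for $r=3,4$, move with probability $p_{kr}$ to one of its two type $r$ anchors, with a random sign. Otherwise stay at the grid point.

Then $E[Q_k]=(1-\pi)M(R_k)+\pi B(R_k)=P_k$ exactly, and $|Q_k-P_k|\le C_2\rho$. Set
$$\zeta_kP_k=\sqrt{a_5}\,(Q_k-P_k),\qquad p_{kr}=\frac{a_r}{a_5\,\pi\delta^2\Lambda^{2(r-3)}\rho^2\sigma(n_k-1)}.$$
Choose $s_0\in(1/2,1)$ with $2(1-s_0)C_2\le c_2/2$. The parameter set is now
$$\mathcal O=\mathbb R\times(0,\infty)^2\times(0,\bar a)^2\times(s_0^2,1).$$
Since caseloads are comparable, a small constant $\bar a$ ensures $p_{kr}\le1/2$.

Condition (5) holds because $\|\zeta_k\|_\infty\le C\rho$. The anchor offsets have symmetric signs, so cross terms vanish and
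$$E[\zeta_k\otimes\zeta_k]=a_5H_k^0+\sum_{r=3}^4\frac{a_r\,E[h_k^r\otimes h_k^r]}{\sigma(n_k-1)}.$$
Here $H_k^0$ is the covariance of $dQ_k/dP_k$ with the offsets removed, which does not depend on $a$. The function $h_k^r$ is the density of $v^r$, evaluated at the selected grid point, with respect to $P_k$. The score is therefore linear in $a$. Since $h_k^{3,4}=\eta\pm b\nu+O(\rho)$ uniformly, (10) holds.

*Checking monotonicity.* With $s=\sqrt{a_5}<1$, the perturbed laws are $P_k'=(1-s)P_k+sQ_k+\tau_k$. Take two cells with $R_k\le R_l$, and let $n$ be large.

1. Suppose $R_l-R_k\ge4C_2\rho/c_1$. Then $\iota(P_l'-P_k')\ge(c_1-o(1))(R_l-R_k)-2C_2\rho>0$.
2. Suppose $Q_k$ and $Q_l$ lie in the same block. Then $\iota(Q_l-Q_k)\ge0$, so $\iota(P_l'-P_k')\ge((1-s)c_1-o(1))(R_l-R_k)\ge0$.
3. Otherwise, the blocks differ and $R_l-R_k=O(\rho)$. Then $P_l'-P_k'$ differs from $Q_l-Q_k$ by a measure of size at most $2(1-s)C_2\rho+o(\rho)<c_2\rho$. The two laws inherit the order of their blocks.

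Every realization is thus a chain. The adjustment $g^*$ changes only $a_0$, by $o_p(1)$, so it also gives a chain. Lemma 1 completes the proof. ∎

### Proof of Corollary 1

Use the priors of Theorem 2, with $\Delta=0$. Lemma 4(a), applied to $(T_{FS}-D)/\sigma$, gives $D(g)=D+O_p(\sigma)$. Together with (11), this gives $D(\beta(g)-\beta)/\sigma\xrightarrow{p}\gamma'\Gamma a$.

Along a subsequence, let $(D(\hat\beta-\beta)/\sigma,\,S)\xrightarrow{d}(B_\infty,S_\infty)$ under $P$. Let $\psi$ be the characteristic function of the common limit law. Regularity and Lemma 4(b) give
$$E\exp(iuB_\infty+a'S_\infty-a'\Gamma a/2)=\psi(u)\exp(iu\,\gamma'\Gamma a),\qquad a\in\mathcal O.$$
Both sides are entire in $a$, so the identity also holds at $a=-iu\gamma$. This yields $\psi(u)=e^{-u^2/2}E[e^{iu(B_\infty-\gamma'S_\infty)}]$, which is the convolution.

UJIVE satisfies
$$\hat\beta-\beta'=\frac{T-\theta'-(\beta'-\beta)(T_{FS}-D')}{T_{FS}}.$$
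Along the sequences that define regularity, $\beta'-\beta\to0$, $T_{FS}-D'=O_p(\sigma)$ and $T_{FS}/D\xrightarrow{p}1$. Proposition 1 then gives the limit $N(0,1)$. ∎
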